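# Coxeter Groups and the Decidability Frontier of Epistemic Planning with Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burigana, Felli, Montali and Troquard proposed to make epistemic planning decidable by adding commutativity axioms to S5$_n$ and rejecting the updates that violate them. We determine what these axioms achieve. We treat their three families of logics, and every logic in which each pair of agents obeys a braid relation or is unconstrained. We classify plan existence by the groups of agents whose (common) knowledge may occur in actions and in goals, with no bound on modal depth.

Suppose that the axioms are tested before bisimulation contraction. Then the problem is decidable exactly when the groups used in actions form a chain and the common knowledge of every group used reduces to a finite string of knowledge operators. For braid relations, the second condition says that each of these groups generates a finite Coxeter group. In the decidable cases the search space may be infinite, but the solutions form a regular language.

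If the axioms are tested after contraction, each of these logics other than S5$_n$ makes even propositional planning undecidable. Under either convention, the three unrestricted decidability theorems of Burigana et al. are false.

## 1 Introduction

Epistemic planning asks for a sequence of actions that brings a group of agents to a desired state of knowledge [7]. When actions are modelled in Dynamic Epistemic Logic (DEL), plan existence is undecidable already for two S5 agents [2]. The main decidable fragment with unboundedly growing states allows only propositional pre- and postconditions, and goals without common knowledge [3, 19].

Burigana, Felli, Montali and Troquard [9] proposed a *semantic approach*, which strengthens the logic of knowledge and leaves the actions unrestricted. They studied three axioms:

$$
\begin{array}{ll}
\mathbf{C} & \Box_i\Box_j\varphi\to\Box_j\Box_i\varphi\\
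\mathbf{C}^b & (\Box_i\Box_j)^b\varphi\to(\Box_j\Box_i)^b\varphi\\
\mathbf{wC}_\ell & \Box_{i_1}\cdots\Box_{i_\ell}\varphi\to\Box_{j_1}\cdots\Box_{j_\ell}\varphi
\end{array}
$$

Here $b>1$, $1<\ell\le n$, the agents $i_1,\dots,i_\ell$ are distinct, and $j_1,\dots,j_\ell$ is any permutation of them. They proved that under **C** common knowledge is equivalent to a finite string of boxes. From this they inferred that contracted states have bounded size, and hence that planning is decidable. The first step is correct, but the inference is not (Example 2). This reopens the question behind their proposal: which planning problems, if any, do such axioms make decidable?

We answer it with three contributions.

First, we prove a decidability theorem that needs no bound on states. Call a group *finitary* if its common knowledge reduces to a finite string of boxes. Consider any finite set of axioms that compare two strings of boxes. If all groups in a task are finitary, and those in its actions are linearly ordered, then its solutions form a computable regular language. Under **C**, arbitrary actions can be allowed once we bound the number of switches between chains of groups.

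Second, we show that both hypotheses are necessary for the logics of [9], and for all logics given by *braid axioms*

$$
\mathbf{B}^m_{ij}\qquad \underbrace{\Box_i\Box_j\Box_i\cdots}_{m}\varphi\leftrightarrow\underbrace{\Box_j\Box_i\Box_j\cdots}_{m}\varphi ,
$$

where $m\ge2$ may depend on the pair of agents. In these logics a group is finitary exactly when it generates a finite Coxeter group. The linear order is necessary for arbitrary axioms comparing strings of boxes. In particular, Theorems 3, 4 and 6 of [9] fail.

Third, we show that it matters when the axioms are tested. As in [9], a plan is rejected if it visits a state that violates them. Our decidability results apply this test to the product update as it stands. One may instead apply it to the bisimulation contraction, as the minimality assumption in [9] suggests. Then each of the displayed axioms makes even the propositional fragment undecidable.

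Section 2 recalls DEL, and Section 3 states the classification. Sections 4 and 5 prove its two directions. Section 6 treats contraction, and Section 7 discusses related work. The three lemmas are proved in the Appendix.

## 2 Dynamic Epistemic Logic

### 2.1 Epistemic Models

Fix agents $1,\dots,n$, with $n\ge 2$. A *group* is a non-empty set of agents. Formulae are built from atoms with Boolean connectives and operators $C_G$, one for each group $G$. We write $\Box_i$ for $C_{\{i\}}$ and $\Diamond_i$ for its dual. For a word $u=i_1\dots i_l$ of agents, $\Box_u$ is $\Box_{i_1}\cdots\Box_{i_l}$.

**Definition 1 (State).** A *frame* is a finite non-empty set with an equivalence relation $R_i$ for each agent. A *model* is a frame with a valuation of finitely many atoms. A *state* is a model with a non-empty set of designated worlds.

The classes of $R_i$ are the *$i$-cells*. A *$u$-walk* is a sequence $w_0,\dots,w_l$ with $w_{k-1}R_{i_k}w_k$ for all $k$. Its steps may stay in place. The relation $R_u$ links the two ends of each $u$-walk.

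We write $\sim_G$ for the equivalence generated by the $R_i$ with $i\in G$. The formula $C_G\varphi$ holds at $w$ if $\varphi$ holds at every $v\sim_G w$. A state satisfies a formula if all its designated worlds do.

The *contraction* of a state keeps the worlds reachable from the designated ones and identifies bisimilar worlds. The quotient map sends each $i$-cell onto an $i$-cell.

### 2.2 Event Models and Product Update

**Definition 2 (Action and Update).** An *action* $\alpha$ is a frame of *events* with a non-empty set of designated events. Each event $e$ has a precondition $pre(e)$ and a postcondition $post(e)(p)$ for every atom $p$. These formulae are the *conditions* of $\alpha$.

The *product update* $s\otimes\alpha$ has as worlds the pairs $(w,e)$ such that $pre(e)$ holds at $w$. Relations and designated worlds are defined componentwise. An atom $p$ holds at $(w,e)$ iff $post(e)(p)$ holds at $w$. The action is *applicable* in $s$ if every designated world satisfies the precondition of some designated event.

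When we describe an action, atoms that are not mentioned keep their value.

**Example 1.** Agents 1 and 2 each receive a number, one bit at a time. Initially there is one world, where $eq$ is true and $lt$ is false. The only action has events $(x,y)\in\{0,1\}^2$ with precondition $\top$, and $(0,0)$ is designated. Agent 1 observes $x$, agent 2 observes $y$, and any further agents observe both. The event $(0,1)$ sets $lt$ to $lt\vee eq$, and both events with $x\ne y$ make $eq$ false.

After $h$ steps the worlds are the pairs $(a,b)$ of numbers below $2^h$. The atom $lt$ says $a<b$, and $eq$ says $a=b$.

### 2.3 Plan Existence Problem

An *interaction axiom* is a scheme $\Box_v\varphi\to\Box_u\varphi$. A frame validates it iff $R_u\subseteq R_v$. An *interaction logic* $L$ extends S5$_n$ by finitely many interaction axioms. An *$L$-frame* validates them, and $L$-models, $L$-states and $L$-actions are those based on $L$-frames. The contraction of an $L$-state is an $L$-state, because walks lift and project along the quotient map.

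**Definition 3 (Task and Solution).** An *$L$-task* consists of an initial $L$-state $s_0$, a finite set of $L$-actions and a goal formula. A *plan* is a finite sequence of these actions. It is *legal* if each action is applicable in turn and each resulting product update is an $L$-state. A *solution* is a legal plan whose last state satisfies the goal.

No contraction is performed in this definition. Section 6 treats the other convention.

**Definition 4 (Plan Existence).** Let $\mathcal G$ and $\mathcal H$ be families of groups. $\mathrm{PlanEx}(L,\mathcal G,\mathcal H)$ asks whether a given $L$-task has a solution, where:

- conditions of actions use only the operators $C_G$ with $G\in\mathcal G$;
- the goal uses only the operators $\Box_1,\dots,\Box_n$ and $C_H$ with $H\in\mathcal H$.

The case $\mathcal G=\varnothing$ is propositional planning. We use the following known result.

**Theorem 1 ([2]).** *Plan existence for two S5 agents is undecidable, even without postconditions and without common knowledge.*

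## 3 Commutativity and Coxeter Groups

Choose numbers $m_{ij}=m_{ji}\in\{2,3,\dots,\infty\}$ for $i\ne j$. The associated *Coxeter logic* extends S5$_n$ by $\mathbf B^{m_{ij}}_{ij}$ for every finite $m_{ij}$. Taking all $m_{ij}$ equal to $\infty$, to $2$, or to $2b$ gives S5$_n$, C-S5$_n$ and C$^b$-S5$_n$, respectively. We write wC$_\ell$-S5$_n$ for the logic of $\mathbf{wC}_\ell$. A frame whose relations commute pairwise validates all these logics.

The associated *Coxeter group* has generators $\sigma_i$ and relations $\sigma_i^2=1$ and $(\sigma_i\sigma_j)^{m_{ij}}=1$ for finite $m_{ij}$. We write $\mathrm{Cox}(G)$ for the subgroup generated by the $\sigma_i$ with $i\in G$.

None of these logics bounds the size of contracted states.

**Example 2.** The relations in Example 1 commute. Call the 1-cells rows and the 2-cells columns. Column $0$ is defined by $\Box_2\neg lt$. If $col_b$ defines column $b$, then $row_b=\Diamond_1(eq\wedge col_b)$ defines row $b$. Moreover, $\Box_2(lt\to row_0\vee\dots\vee row_b)$ defines the union of columns $0,\dots,b+1$.

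By induction every world is definable. So the contraction has $4^h$ worlds, although there are only two atoms. This contradicts Lemma 4 of [9], and hence also Lemma 3, from which it is derived.

Decidability depends instead on the following two properties.

**Definition 5.** A group $G$ is *finitary* in $L$ if some word $u_G\in G^*$ satisfies $R_{u_G}={\sim_G}$ in all $L$-frames. We write $G\le_L H$ if ${\sim_G}\subseteq{\sim_H}$ in all $L$-frames. A family of groups is *nested* if any two of its members are $\le_L$-comparable.

**Lemma 1.** *Singletons are finitary. Moreover:*

1. *In a Coxeter logic, $G$ is finitary if $\mathrm{Cox}(G)$ is finite.*
2. *In wC$_\ell$-S5$_n$, $G$ is finitary if $|G|\ge\ell$.*
3. *For $n=2$, all groups are finitary in every interaction logic other than S5$_2$.*
4. *In the logics of items 1 and 2, $G\le_L H$ iff $G\subseteq H$.*

We can now state the classification.

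**Theorem 2.** *Let $L$ be a Coxeter logic, a logic wC$_\ell$-S5$_n$, or any interaction logic with $n=2$. Then $\mathrm{PlanEx}(L,\mathcal G,\mathcal H)$ is decidable iff $\mathcal G$ is nested and every group in $\mathcal G\cup\mathcal H$ is finitary. For the first two kinds of logic, the finitary groups are those of Table 1.*

| Logic | Finitary groups |
|---|---|
| S5$_n$ | singletons |
| C-S5$_n$ | all groups |
| C$^b$-S5$_n$, $b>1$ | groups of at most two agents |
| wC$_\ell$-S5$_n$ | singletons and groups of at least $\ell$ agents |
| any Coxeter logic | groups $G$ with $\mathrm{Cox}(G)$ finite |

*Table 1. The first three rows are instances of the last, by the classification of finite Coxeter groups [12].*

**Example 3.** Place $n\ge3$ agents on a line. Let $m_{ij}=3$ for neighbours and $m_{ij}=2$ otherwise. The Coxeter group is a symmetric group, so propositional planning with arbitrary common knowledge goals is decidable. If the line is closed into a ring, the group becomes infinite and the same problem is undecidable.

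## 4 Epistemic Planning with Nested Groups

Although states grow without bound, a bounded amount of information about each world suffices to compute its updates.

**Lemma 2.** *Let $L$ be an interaction logic and $\mathcal G$ a nested family of finitary groups. Given a finite set of atoms, one can compute a finite set $N$ and assign a* view *$\nu(w)\in N$ to each world of each model, so that:*

1. *Each value of $\nu$ is defined by a computable first-order formula, and $\nu(w)$ determines the atoms true at $w$.*
2. *Let $e$ be an event of an action whose conditions use only groups in $\mathcal G$. One can compute a map $\delta_e:N\to N\cup\{\bot\}$ such that, for every world $w$ of an $L$-model, $\delta_e(\nu(w))$ is $\nu(w,e)$ if $pre(e)$ holds at $w$, and is $\bot$ otherwise.*

The updated model in item 2 need not be an $L$-model. Intuitively, an update can disconnect a $\sim_G$-class, so we must record how the class is connected as well as what it contains. For finitary $G$ it is enough to record the $u_G$-walks. Nestedness keeps these records from referring to each other in a circle.

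A *phase* is either a single action, or a sequence of actions whose conditions together use a nested family of groups.

**Theorem 3.** *Let $L$ be an interaction logic. Given $k$ and an $L$-task in which only finitary groups occur, one can compute a finite automaton accepting exactly the solutions that consist of at most $k$ phases.*

*Proof.* The plans with at most $k$ phases form a finite union of languages $B_1\cdots B_k$. Each block $B_j$ is a single action, or is $A_j^*$ for a possibly empty set $A_j$ of actions that together use a nested family. It suffices to treat one such language. After copying actions, we may assume that each event determines its action and its block.

*Presentations.* A *history* of a plan $\pi=\alpha_1\dots\alpha_h$ is a word $w\,e_1\dots e_h$, where $w$ is a world of $s_0$ and $e_t$ is an event of $\alpha_t$. Let $s_\pi$ be the iterated product update, computed regardless of applicability and possibly empty. Its worlds are histories of $\pi$.

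A *presentation* $D$ is a deterministic finite automaton that reads a history and outputs either $\bot$ or a set of atoms. It defines a structure $D_\pi$ on the histories of $\pi$ whose output is not $\bot$. The outputs give the valuation. Relations and designated worlds are defined letter by letter.

For every first-order formula $\psi(\bar x)$, the tuples $(\pi,\bar x)$ with $D_\pi\models\psi(\bar x)$ form a computable regular language when read synchronously. This is immediate for atomic formulae, and regular languages are effectively closed under Boolean operations and projection.

Call $D$ *sound* if $D_\pi=s_\pi$ whenever $\pi$ is empty or has the form $\rho\alpha$ with $\rho$ legal.

*A sound presentation.* We build $D^j$, sound for the prefixes of plans in $B_1\cdots B_j$, by induction on $j$. The automaton $D^0$ outputs the valuation of the initial world. The automaton $D^j$ behaves like $D^{j-1}$ until it meets a letter of block $j$.

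Suppose $B_j=A_j^*$, and apply Lemma 2 to the groups used in $A_j$. By item 1 and the closure property above, a finite automaton computes the view of a history in $D^{j-1}_\pi$. We run it in parallel with $D^{j-1}$. On the letters $e$ of block $j$ we update its result by $\delta_e$, with $\bot$ as a sink, and output the atoms given by the current view. Every state along a legal plan is an $L$-state. Hence item 2 shows, by induction on the length of the plan, that $D^j$ is sound.

Suppose $B_j$ is a single action. On $L$-models its conditions are first-order, since $C_G$ can be replaced by $\Box_{u_G}$. So a finite automaton computes their truth values, and these determine the new output.

*Solutions.* Let $D=D^k$. A first-order sentence $\mathit{Ax}$ expresses that a frame is an $L$-frame. On $L$-states, first-order sentences $\mathit{App}_\alpha$ and $\mathit{Goal}$ express applicability of $\alpha$ and truth of the goal. By soundness and induction on length, $\pi$ is legal iff

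$$D_\rho\models\mathit{App}_\alpha\quad\text{and}\quad D_{\rho\alpha}\models\mathit{Ax}\qquad\text{for every prefix }\rho\alpha\text{ of }\pi .$$

A legal $\pi$ is a solution iff $D_\pi\models\mathit{Goal}$. All these conditions are effectively regular. ∎

**Corollary 1.**

1. *Let $L$ be an interaction logic. If $\mathcal G$ is nested and all groups in $\mathcal G\cup\mathcal H$ are finitary, then $\mathrm{PlanEx}(L,\mathcal G,\mathcal H)$ is decidable.*
2. *Given $k$ and an arbitrary C-S5$_n$-task, it is decidable whether there is a solution with at most $k$ phases.*

For instance, let each action refer only to the knowledge of its actor and to the common knowledge of all agents. An uninterrupted turn of one agent is then a single phase, however long it is.

For the tasks in item 1, the same automata decide whether an applicable action can ever lead from a legal plan to a state outside $L$. If it cannot, no update is rejected, whether or not states are contracted.

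## 5 Undecidability

A two-agent frame $X$ carries four equivalence relations: the relations $E_1$ and $E_2$ of its agents, the identity $E_=$, and the universal relation $E_\forall$. We use the following observation twice.

$(\ast)$ Each of these four relations on a product update is the restriction of the product of the corresponding relations on the factors.

In both reductions below, every sequence of applicable actions yields an $L$-state. The results therefore also hold when the axioms are tested after contraction.

### 5.1 Incomparable Groups

**Theorem 4.** *Let $L$ be an interaction logic. If $\mathcal G$ is not nested, then $\mathrm{PlanEx}(L,\mathcal G,\varnothing)$ is undecidable, even without postconditions.*

*Proof.* Let $G,H\in\mathcal G$ be incomparable. Put $\overline G=\{a:\{a\}\le_L G\}$, and define $\overline H$ likewise. Then $G\subseteq\overline G$ and $H\subseteq\overline H$, while $G\not\subseteq\overline H$ and $H\not\subseteq\overline G$.

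Suppose that $R_u\subseteq R_v$ is an axiom and all letters of $v$ lie in $\overline G$. Then so do all letters $a$ of $u$, because $R_a\subseteq R_u\subseteq R_v\subseteq{\sim_G}$ in every $L$-frame. The same holds for $\overline H$.

Call a two-agent frame $X$ a *grid* if every 1-cell meets every 2-cell, so that $E_1E_2=E_2E_1=E_\forall$. Turn a grid into an $n$-agent frame $X^\sharp$ by giving agent $a$ the relation

- $E_=$ if $a$ lies in both $\overline G$ and $\overline H$;
- $E_1$ if it lies only in $\overline G$;
- $E_2$ if it lies only in $\overline H$;
- $E_\forall$ if it lies in neither.

The same four cases describe $R_u$, according to which of $\overline G$ and $\overline H$ contain all letters of $u$. By the previous paragraph, $X^\sharp$ is an $L$-frame. In it, ${\sim_G}=E_1$ and ${\sim_H}=E_2$.

Now take a task as in Theorem 1. For each 1-cell $c$ and 2-cell $d$ of the initial state, add a new *ghost* world to $c$ and $d$. A fresh atom $g$ holds exactly at the ghosts. Add ghost events to each action in the same way, with precondition $g$. Replace each original precondition $\psi$ by $\neg g\wedge\psi'$, and the goal $\varphi$ by $\varphi'$. Here the prime replaces every $\Box_i\chi$ by $\Box_i(\neg g\to\chi')$.

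Along every plan two invariants hold.

1. The non-ghost worlds form the state reached in the original task. Indeed, $\psi'$ holds at a non-ghost world iff $\psi$ holds there in the original state, and ghosts pair only with ghosts.
2. Every 1-cell meets every 2-cell in a ghost. Indeed, two such cells of an update come from products $c\times c'$ and $d\times d'$ of cells. A ghost world in $c\cap d$ and a ghost event in $c'\cap d'$ give a ghost in both.

So the new task has the same solutions, and all its states and actions are grids. Apply $\sharp$ to them. By $(\ast)$ this commutes with updates. In preconditions, write $C_G$ and $C_H$ for $\Box_1$ and $\Box_2$. In the goal, write $\Box_a$ and $\Box_b$ for them, where $a\in G\setminus\overline H$ and $b\in H\setminus\overline G$. ∎

Taking $\mathcal G=\{\{1\},\{2\}\}$ and using Lemma 1(4), we obtain the following.

**Corollary 2.** *For all $n\ge2$, $b>1$ and $1<\ell\le n$, unrestricted plan existence is undecidable in C-S5$_n$, C$^b$-S5$_n$ and wC$_\ell$-S5$_n$.*

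### 5.2 Groups That Are Not Finitary

**A two-agent task.** Let $T$ be a deterministic Turing machine with a one-way infinite tape, started on blank input. We may assume that $T$ either halts or visits every tape cell, for instance by making it count its steps.

Write configurations as words over an alphabet $\Gamma$, with exactly one letter carrying the head and the control state. A word is *bad* if its last letter carries the head. Let $f:\Gamma^h\to\Gamma^h$ perform one step of $T$, and let it fix all words that are bad, halting, or not configurations.

Let $c_h$ be the initial configuration of length $h\ge1$. Let $K_h$ be its component in the undirected graph with edges $\{c,f(c)\}$. Two words lie in the same component iff their forward orbits meet. Since bad words are fixed, $K_h$ contains a bad word iff $T$ reaches cell $h$. Hence

$$T\text{ halts}\iff\text{some }K_h\text{ contains no bad word.}\tag{1}$$

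A finite automaton reading $(c,d)\in\Gamma^h\times\Gamma^h$ letter by letter can evaluate three properties:

- $edge$: $d=c$ or $d=f(c)$;
- $bad$: $c$ is bad;
- $start$: $c=d=c_h$.

We keep its state in atoms, so that these properties become propositional formulae.

The initial model has worlds $\Gamma\times\Gamma$, and $(c_1,c_1)$ is designated. Agent 1 observes the first component and agent 2 the second. A further atom $done$ is false everywhere. There are two actions.

- *grow* has events $\Gamma\times\Gamma$, observed in the same way, with the pair of blanks designated. Each event has precondition $\neg done$ and advances the automaton.
- *cut* has one event. It has precondition $\neg done\wedge edge$ and makes $done$ true.

After $h-1$ steps of *grow* and one *cut*, the worlds are the pairs $(c,c)$ and $(c,f(c))$ with $c\in\Gamma^h$. Each world $(c,d)$ is 1-related to $(c,c)$ and 2-related to $(d,d)$. So the first components of the worlds reachable from $(c_h,c_h)$ are exactly the words in $K_h$. By (1), the goal $done\wedge C_{\{1,2\}}\neg bad$ can be achieved iff $T$ halts.

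**Templates.** The last state of this plan may violate the axioms of $L$. We therefore embed it in a larger frame, without connecting worlds that were disconnected.

**Definition 6.** A *template* is an $n$-agent frame $F$ in which each cell of each agent has a label in $\{=,1,2,\forall\}$. For a two-agent frame $X$, the frame $F[X]$ has worlds $F\times X$. We put $(x,p)\,R_i\,(y,q)$ iff $xR_iy$ and $p\,E_\lambda\,q$, where $\lambda$ is the label of the $i$-cell of $x$.

The template *splits* a group $G$ in $L$ if:

1. $F[X]$ is an $L$-frame for every $X$;
2. in some $\sim_G$-class $Y$ of $F$, the cells of the agents in $G$ include one labelled $1$, one labelled $2$, and none labelled $\forall$.

**Theorem 5.** *If some template splits $G$ in an interaction logic $L$, then $\mathrm{PlanEx}(L,\varnothing,\{G\})$ and $\mathrm{PlanEx}(L,\{G\},\varnothing)$ are undecidable.*

*Proof.* Apply $F[\cdot]$ to the initial state and the actions of the two-agent task. A world $(x,w)$ satisfies the atoms of $w$ and a fresh atom $at_x$. An event $(x,e)$ has precondition $at_x\wedge pre(e)$ and the postconditions of $e$. Fix $x_0\in Y$ and pair all designated worlds and events with $x_0$.

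By $(\ast)$, $F[s]\otimes F[\alpha]$ is isomorphic to $F[s\otimes\alpha]$. By condition 1, all actions and reachable states are based on $L$-frames.

The $\sim_G$-class of $(x_0,p)$ is $Y\times P$, where $P$ is the component of $p$ in $X$. Indeed, we can move freely in $Y$ with the second coordinate fixed. We can take $E_1$- and $E_2$-steps at the cells so labelled, and no cell lets us leave $P$. So the goal $done\wedge C_G\neg bad$ can be achieved iff $T$ halts.

For the second problem, add a one-event action with precondition $\top$ that assigns this formula to a fresh atom, initially false. Take that atom as the goal. ∎

**Lemma 3.** *Some template splits $G$ in each of the following cases:*

1. *$L$ is a Coxeter logic and $\mathrm{Cox}(G)$ is infinite;*
2. *$L$ is wC$_\ell$-S5$_n$ and $1<|G|<\ell$.*

In the first case the template is a finite quotient of the Coxeter group. The labels $1$ and $2$ are placed along two reflection walls, chosen so that no single braid axiom involves both.

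*Proof of Theorem 2.* Sufficiency is Corollary 1. If $\mathcal G$ is not nested, Theorem 4 applies.

By Lemmas 1 and 3, every group in one of the listed logics is finitary or split. Here we use that S5$_2$ is a Coxeter logic. So if some group in $\mathcal G\cup\mathcal H$ is not finitary, Theorem 5 applies.

Finally, by Corollary 1 and Theorem 5, no group is both finitary and split. This gives Table 1. ∎

## 6 Testing the Axioms after Contraction

In this section, a plan is legal if its actions are applicable and the *contraction* of each visited state is an $L$-state. Product update respects bisimilarity, so we may compute with uncontracted states and contract only for the test. For S5$_n$ nothing changes.

**Theorem 6.** *Let $L$ be a Coxeter logic other than S5$_n$, or a logic wC$_\ell$-S5$_n$. If the axioms are tested after contraction, plan existence is undecidable for propositional actions and an atomic goal.*

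*Proof.* In the Coxeter case, rename the agents so that $m=m_{12}$ is finite. In the other case put $m=2$. Agents $3,\dots,n$ have the identity relation throughout, which updates and contraction preserve. Such a frame is an $L$-frame iff it validates $\mathbf B^m_{12}$.

The *cell graph* of a frame is the bipartite graph joining each 1-cell to the 2-cells that it meets. We claim that a connected frame validates $\mathbf B^m_{12}$ iff its cell graph has diameter at most $m$.

If the two alternating compositions of length $m$ agree, they absorb both $R_1$ and $R_2$, and so are universal. Both are universal iff any two cells whose distance has the parity of $m-1$ are at distance at most $m-1$. This says that no two cells are at distance $m+1$, which proves the claim.

*The task.* Modify the two-agent task of Section 5.2. The initial worlds carry two further bits, $\varepsilon$ observed by agent 1 and $\eta$ observed by agent 2. Both are $0$ at the designated world. After $h-1$ steps of *grow*, the state is a grid with rows $(c,\varepsilon)$ and columns $(d,\eta)$, so it passes the test.

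Replace *cut* by an action with events $e_0,\dots,e_{m-2}$, of which $e_0$ is designated. Link $e_{k-1}$ to $e_k$ by agent 1 for odd $k$, and by agent 2 for even $k$. The cell graph is a path with $m-1$ edges, so this is an $L$-action. Its preconditions are

$$pre(e_0)=\neg done\wedge\neg(start\wedge\varepsilon\ne\eta),\qquad pre(e_k)=\neg done\wedge start\wedge\varepsilon=\eta\quad(k>0).$$

Every event makes $done$ true and all other atoms false, except that $e_0$ sets three fresh atoms:

$$link:=edge\wedge\varepsilon=\eta,\qquad flag:=bad\wedge\varepsilon=0,\qquad mark:=start.$$

The goal is $done$.

Consider the state after this action. Let $\rho_\varepsilon$ be the row $(c_h,\varepsilon)$, let $\kappa_\varepsilon$ be the column $(c_h,\varepsilon)$, and let $a_\varepsilon$ be their common world. The cell graph is complete bipartite, with two changes:

- the edges $\rho_0\kappa_1$ and $\rho_1\kappa_0$ are missing;
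- a path of length $m-2$ hangs from each $\rho_\varepsilon$.

In particular it is connected. By (1), it suffices to show that the contraction is an $L$-state iff $K_h$ contains no bad word.

*Suppose $K_h$ contains no bad word.* Flip the bit of every row and column whose word lies in $K_h$, and exchange the two hanging paths. This is an automorphism of the model. It preserves $link$ because $K_h$ is a component, and it preserves $flag$ by assumption.

So contraction identifies $\rho_0$ with $\rho_1$, and identifies the two paths. The images of the rows and columns now form a complete bipartite graph, to which the image of one path of length $m-2$ is attached. The diameter is at most $m$.

*Suppose $K_h$ contains a bad word.* Then a path of $link$-worlds leads from $a_0$ to a $flag$-world. No such path starts at $a_1$, since adjacent $link$-worlds have the same bit. Only $a_0$ and $a_1$ satisfy $mark$, so $a_1$ is bisimilar to no other world. Hence no other 2-cell has the same image as $\kappa_1$.

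Let $z$ be the far end of the path hanging from $\rho_0$, with $z=\rho_0$ if $m=2$. Its distance from $\kappa_1$ is at least $(m-2)+3$. Paths in the contracted cell graph lift, because cells are mapped onto cells. A path from the image of $z$ to the image of $\kappa_1$ therefore lifts to a path from $z$ to $\kappa_1$. So the contracted graph has diameter greater than $m$. ∎

## 7 Related Works

Three lines of work are closest to ours.

The first restricts the syntax of actions; see [8] for a survey. Propositional planning is decidable [19], whereas preconditions of modal depth one already give undecidability without postconditions [1]. The presentation of histories by automata in Theorem 3 comes from Aucher, Maubert and Pinchinat [3] and Douéneau-Tabot, Pinchinat and Schwarzentruber [10], who treat propositional events. Lemma 2 extends it to conditions with knowledge and common knowledge. Its views are in the spirit of van der Meyden's $k$-trees [15].

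The second varies the logic [2, 9]. The rejection of updates that violate the axioms is due to [9], as is Lemma 1(1–2) for the logics studied there. The phenomenon in Example 2 is classical: two commuting S5 modalities are not locally tabular (see [5]). Our frames are chamber systems in the sense of Tits [18], and the proof of Lemma 3 uses the standard folding of a walk along a wall.

The third concerns systems with perfect recall. Common knowledge makes their verification undecidable [15, 17], and the two-agent task of Section 5.2 follows the same idea of encoding computations in indistinguishability chains; see also [4]. The passage to an undirected configuration graph is from [13]. The contrast between nested and incomparable information is familiar from distributed synthesis [11] and from DEL games [16]. Those results order the players. Here only the operators in actions are ordered, and states and goals may involve agents with incomparable knowledge.

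## 8 Conclusions

Commutativity axioms do not make the search space finite. They do make common knowledge first-order definable for certain groups, and this gives decidable planning problems with infinite search spaces. For Coxeter logics and weak commutativity, we have determined exactly which families of operators can be allowed, under both conventions for testing the axioms.

For other interaction logics with at least three agents, Corollary 1 and Theorems 4 and 5 still apply. We have not shown that every non-finitary group causes undecidability in these logics. That question, and the exact complexity of the decidable cases, remain open.

## Appendix

### A. Commutativity and Coxeter Groups

We use the following standard facts [6, 12].

- **(F1)** $\mathrm{Cox}(G)$ is the Coxeter group given by the $m_{ij}$ with $i,j\in G$.
- **(F2)** Any two reduced words for the same element are connected by braid moves. Such a move replaces a factor $iji\cdots$ of length $m_{ij}$ by $jij\cdots$.
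- **(F3)** The longest element of a finite Coxeter group has, for each generator, a reduced word ending in that generator.
- **(F4)** A Coxeter group acts faithfully on a real vector space with basis $(\beta_i)$, preserving a symmetric bilinear form $B$ with $B(\beta_i,\beta_i)=1$. The *roots* are the images of the $\beta_i$. For each root $\beta$, the map $r_\beta(v)=v-2B(v,\beta)\beta$ is a *reflection*, that is, a conjugate of a generator.

By (F4) and Malcev's theorem on finitely generated linear groups [14], our Coxeter groups are residually finite. So any finite subset maps injectively into some finite quotient.

*Proof of Lemma 1.* A word $u\in G^*$ witnesses that $G$ is finitary as soon as $R_uR_i=R_u$ for all $i\in G$, since $R_u$ is reflexive. This covers singletons.

1. Let $u$ be a reduced word for the longest element of $\mathrm{Cox}(G)$. By (F2), $R_u$ does not depend on the choice of this word. By (F3), the word may end in any $i\in G$. So $R_uR_i=R_u$.

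2. Let $u$ list $G$ without repetition. Any two adjacent letters lie in a factor of $\ell$ distinct letters, so swapping them does not change $R_u$. Hence any letter can be moved to the end.

3. Some axiom $R_u\subseteq R_v$ fails on some frame. After merging equal adjacent letters, $u$ and $v$ alternate and $u$ is not a factor of $v$. So either $|v|<|u|$, or $v$ is $u$ with its two letters exchanged.

   An alternating word $z$ longer than $u$ has $u$ as a proper factor. Replace this factor by $v$ and merge equal adjacent letters. In both cases we get a shorter word $z'$ with $R_z\subseteq R_{z'}$. Hence $\sim_{\{1,2\}}$ is the union of the $R_z$ with $|z|\le|u|$. It therefore equals $R_z$ for an alternating $z$ of length $|u|+1$.

4. Clearly $G\subseteq H$ implies $G\le_LH$. If $i\in G\setminus H$, take two worlds that only agent $i$ confuses. The relations commute, and ${\sim_G}\not\subseteq{\sim_H}$. ∎

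### B. Epistemic Planning with Nested Groups

*Proof of Lemma 2.* List $\mathcal G$ as $G_1\le_L\dots\le_L G_r$. Write $\sim_k$ and $u_k$ for $\sim_{G_k}$ and $u_{G_k}$. Below, "determines" always refers to an explicit computation that does not depend on the model. On arguments that come from no $L$-model, its result may be arbitrary.

*Types.* Let $t_0(w)$ be the set of atoms true at $w$. For $1\le k\le r$ put

$$S_k(w)=\{t_{k-1}(v):v\sim_k w\},\qquad t_k(w)=(t_{k-1}(w),S_k(w)),$$

and let $t=t_r$. In an $L$-model, nestedness gives

$$v\sim_k w\ \Longrightarrow\ S_j(v)=S_j(w)\text{ for all }j\ge k.\tag{2}$$

So the types $t(v)$ with $v\sim_k w$ are exactly the tuples $(\tau,S_k(w),\dots,S_r(w))$ with $\tau\in S_k(w)$. By induction on formulae, $t(w)$ determines the truth at $w$ of every formula that uses only groups in $\mathcal G$.

*Views.* For any labelling $\lambda$ of worlds, put $\langle\lambda\rangle_0=\lambda$ and

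$$\langle\lambda\rangle_k(w)=\big\{\big(\langle\lambda\rangle_{k-1}(w_0),\dots,\langle\lambda\rangle_{k-1}(w_l)\big): w_0,\dots,w_l\text{ is a }u_k\text{-walk with }w_0=w\big\}.$$

This set is non-empty, and the first entry of any member is $\langle\lambda\rangle_{k-1}(w)$. So it determines $\lambda(w)$.

Define $\nu=\langle t_0\rangle_r$. Its values lie in the finite set $N=N_r$, where $N_0$ is the set of valuations and $N_k$ is the power set of $N_{k-1}^{|u_k|+1}$. By induction on $k$, each value is first-order definable. This proves item 1.

*Claim A. In an $L$-model, for $0\le k\le r$:*

*(a) $\langle t_0\rangle_k(w)$ determines $t_k(w)$;*

*(b) together with $S_{k+1}(w),\dots,S_r(w)$, it determines $\langle t\rangle_k(w)$.*

Both parts are trivial for $k=0$. Let $k>0$. Since $R_{u_k}={\sim_k}$, the last entries of the sequences in $\langle t_0\rangle_k(w)$ are exactly the values $\langle t_0\rangle_{k-1}(v)$ with $v\sim_kw$. By (a) for $k-1$, they determine $S_k(w)$. The first entry determines $t_{k-1}(w)$. This proves (a).

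Every world on a $u_k$-walk from $w$ is $\sim_k$-related to $w$. By (2), it shares $S_k,\dots,S_r$ with $w$, and these sets are now known. Applying (b) for $k-1$ to each entry of each sequence proves (b).

*Claim B. Let $w$ be a world of an $L$-model at which $pre(e)$ holds. Then $\langle t\rangle_k(w)$ and $e$ determine $\langle t_0\rangle_k(w,e)$.*

For $k=0$, the type $t(w)$ determines the values of the postconditions.

For $k>0$, a $u_k$-walk from $(w,e)$ consists of a $u_k$-walk $(w_j)$ from $w$ and a $u_k$-walk $(e_j)$ from $e$, such that $pre(e_j)$ holds at $w_j$ for all $j$. The value $\langle t\rangle_{k-1}(w_j)$ determines whether this precondition holds. If it does, then by induction this value and $e_j$ determine $\langle t_0\rangle_{k-1}(w_j,e_j)$. So we obtain $\langle t_0\rangle_k(w,e)$ by running through the members of $\langle t\rangle_k(w)$ and the $u_k$-walks from $e$.

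By Claim A with $k=r$, the view $\nu(w)$ determines $\langle t\rangle_r(w)$, and hence whether $pre(e)$ holds. By Claim B it then determines $\nu(w,e)$. This defines $\delta_e$. ∎

### C. Undecidability

*Proof of Lemma 3.* For item 2, let $F$ have one world. Label the cells of two agents in $G$ by $1$ and $2$. Label those of the other agents in $G$ by $=$, and those of the agents outside $G$ by $\forall$. Any $\ell$ distinct agents include one outside $G$. So in $F[X]$ both sides of each axiom are the universal relation.

For item 1, let $d\ge2$ be an upper bound on all finite $m_{ij}$.

*Step 1: $\mathrm{Cox}(G)$ has reflections $r_1,r_2$ whose product has order greater than $d$, possibly infinite.*

Suppose not, and apply (F1) and (F4) to $\mathrm{Cox}(G)$. Let $\beta,\gamma$ be roots with $\gamma\neq\pm\beta$. On the plane that they span, $r_\beta r_\gamma$ has determinant $1$ and trace $4B(\beta,\gamma)^2-2$. It is not the identity there, since it sends $\gamma$ to $-\gamma+2B(\beta,\gamma)\beta$.

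As its order is at most $d$, its trace is one of finitely many numbers, all different from $2$. So $B$ takes finitely many values on pairs of roots, and $B(\beta,\gamma)=1$ only if $\beta=\gamma$.

If two roots $\beta,\gamma$ satisfy $B(\beta_i,\beta)=B(\beta_i,\gamma)$ for all $i\in G$, then $B(\beta,\gamma)=B(\beta,\beta)=1$, so they are equal. Hence there are finitely many roots. They span the space, so $\mathrm{Cox}(G)$ permutes them faithfully and is finite. This is a contradiction.

*Step 2: the template.* By residual finiteness, choose a finite quotient $F$ of the whole Coxeter group in which:

- no $\sigma_i$ is trivial;
- every subgroup $\langle\sigma_i,\sigma_j\rangle$ with $m_{ij}$ finite embeds;
- $r_1r_2$ still has order greater than $d$.

The $i$-cells of $F$ are the sets $\{x,x\sigma_i\}$. The *reflection of* such a cell is $x\sigma_ix^{-1}$, which does not depend on the choice of $x$ in the cell. Label the cell $1$ if its reflection is $r_1$, label it $2$ if its reflection is $r_2$, and label it $=$ otherwise.

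Let $Y$ be the image of $\mathrm{Cox}(G)$. It is a $\sim_G$-class. Each of $r_1,r_2$ has the form $x\sigma_ix^{-1}$ with $x\in Y$ and $i\in G$. So condition 2 of Definition 6 holds.

*Step 3: the axioms.* Let $m=m_{ij}$ be finite, and let $u$ be either alternating word of length $m$ in $i$ and $j$. Fix a world $(x,p)$ of $F[X]$. We show that its set of $R_u$-successors does not depend on which of the two words $u$ is.

The coset $Z=x\langle\sigma_i,\sigma_j\rangle$ is a cycle of length $2m$ whose edges are alternately $i$-cells and $j$-cells. Each element of the dihedral group $\langle\sigma_i,\sigma_j\rangle$ is the product of a subword of $u$. So there is a $u$-walk from $x$ to every element of $Z$.

The reflections of the edges of $Z$ lie in $x\langle\sigma_i,\sigma_j\rangle x^{-1}$, whose elements have order at most $d$. Hence the labels $1$ and $2$ do not both occur on these edges. If neither occurs, the successor set is $Z\times\{p\}$.

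Suppose that label $1$ occurs; the case of label $2$ is symmetric. The successor set is contained in $Z\times P$, where $P$ is the $E_1$-class of $p$. To prove equality, it suffices to find, for each $y\in Z$, a $u$-walk from $x$ to $y$ with some step inside a cell labelled $1$. At that step the second coordinate can move anywhere in $P$.

Left multiplication by $r_1$ preserves all relations of $F$ and exchanges the two ends of an edge of $Z$ labelled $1$. It therefore acts on the cycle $Z$ as the mirror symmetry through this edge and the opposite one. The ends of the opposite edge are exchanged too, so its reflection is also $r_1$. Removing these two edges leaves two arcs, which $r_1$ exchanges.

If $x$ and $y$ lie on different arcs, any $u$-walk between them crosses an edge labelled $1$. Otherwise take a $u$-walk from $x$ to $r_1y$. Some step of it goes from a point $z$ to $r_1z$ across an edge labelled $1$. Stay at $z$ during that step, and then follow the image under $r_1$ of the rest of the walk. This is a $u$-walk from $x$ to $y$, and its stationary step takes place in a cell labelled $1$.

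So $F[X]$ validates every braid axiom of $L$. ∎
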